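\documentclass[final, journal, 10pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}

\title{Convex Reformulation of Interpolation with Infinitely Wide Neural Networks: A Triangle Inequality Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Kumar and Haupt that minimum total variation interpolation by an infinitely wide leaky ReLU network is equivalent to a finite convex program. The optimal value of the finite program is a seminorm of the label vector, and this seminorm is at most one on each admissible neuron. The triangle inequality for integrals then gives one direction of the theorem, and rescaling gives the other. The proof uses no convex hulls, no duality, and no decomposition of the measure by activation pattern. It applies to all data and all leakage parameters, and it also yields the jointly constrained and binary classification versions of the theorem.
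\end{abstract}

\section{Introduction}
Neural networks often have far more parameters than are needed to fit their training data. A common model for this regime lets the hidden layer be infinitely wide and selects the interpolating network of least norm. The resulting problem is convex, but its variable is a measure.

Kumar and Haupt \cite[Theorem 1]{kh} showed that, for leaky rectified linear unit (ReLU) activations, this problem reduces to a convex program in finitely many variables. A feasible point of that program is easily turned into a network. The substance of the theorem is the other direction: no measure does better than the finite program.

In this note we obtain that direction from a single inequality. We regard the optimal value of the finite program as a function of the labels, and apply this function to both sides of the interpolation constraint. We then treat the two variants in \cite{kh}, and close with examples that explain how the statement must be read.

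\subsection{Problem Statement}
Fix inputs $\bx_1,\dots,\bx_N\in\R^d$, arranged as the columns of $\mathbf{X}$, and labels $\by\in\R^N$. For a real $\alpha\neq1$, let $\sigma(t)=t$ for $t\geq0$ and $\sigma(t)=\alpha t$ for $t<0$. A neuron with parameters $\bt=(\bw,b)\in\R^d\times\R$ has pre-activations and activations
$$\bA\bt=\mathbf{X}^T\bw+b\mathbf{1},\qquad \ba(\bt)=\sigma(\bA\bt),$$
where $\sigma$ acts entrywise. Given a closed set $\mathcal{W}$ of admissible parameters, the interpolation problem is
\begin{equation}\label{measure}
P(\by)=\inf\Big\{\|\mu\|_{TV}:\ \by=\int_{\mathcal{W}}\ba(\bt)\,d\mu(\bt)\Big\}.
\end{equation}
Here $\mu$ ranges over the finite signed Borel measures on $\mathcal{W}$ for which $\ba$ is $|\mu|$-integrable, and $\|\mu\|_{TV}=|\mu|(\mathcal{W})$. An infeasible problem has value $+\infty$.

\section{Related works}
Convex problems over infinitely many neurons go back to \cite{bengio} and were analyzed in \cite{bach}; the functions they select are described in \cite{savarese,ongie}. Pilanci and Ergen \cite{pe} derived a finite program indexed by ReLU activation patterns using semi-infinite duality. They also identified the cost of interpolation as a gauge function. More recently, dual certificates were used in \cite{dbc} to locate the support of optimal measures on the sphere. The proof in \cite{kh} passes from \eqref{measure} to an atomic norm \cite{crpw}, covers the atoms by finitely many convex sets, parametrizes the convex hull of their union, and eliminates the mixing coefficients.

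The simplest earlier arguments known to us combine the neurons that share an activation pattern. Wang, Lacotte and Pilanci \cite{wlp} do this for finite networks; see also the duality-free result of Mishkin, Sahiner and Pilanci \cite{msp}. Closest to the present setting, de Dios and Bruna \cite{db} replace a measure on each activation cell by a point mass at its center of mass. We compare our proof with this route after Theorem~\ref{main}.

Our ingredients are standard. The rescaling of a feasible point into a network appears in \cite{pe}, and the subadditivity in Lemma~\ref{semi} rests on the same convexity that allows neurons to be combined. Bounding the variation norm of an integral by the mass of its weight is a known device in approximation theory; see Kainen and K\r{u}rkov\'a \cite{kk}. The step that shortens the proof is to apply this device directly to the value of the finite program, before that value has been identified with any variation or atomic norm.

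\section{Main Results}
\subsection{Reformulation with Bounded Weights}
We first bound the weights and leave the biases free:
\begin{equation}\label{W}
\mathcal{W}=\{(\bw,b)\in\R^d\times\R:\ \|\bw\|_2\leq1\}.
\end{equation}
With the convention $\mathrm{sign}(0)=1$, list the activation patterns as
$$\mathcal{J}=\{\mathrm{sign}(\bA\bt):\bt\in\R^{d+1}\}=\{\bs_1,\dots,\bs_m\}.$$
Let $\bh(\bs)$ be the vector obtained from $\bs$ by replacing each $-1$ with $\alpha$, and let $\odot$ denote the entrywise product. The convex cones
$$\mathcal{K}_i=\{\bt:\ \bs_i\odot\bA\bt\geq0\}$$
contain the origin and cover $\R^{d+1}$. By the definition of $\sigma$,
\begin{equation}\label{linear}
\ba(\bt)=\bh(\bs_i)\odot\bA\bt\qquad\text{for }\bt\in\mathcal{K}_i.
\end{equation}
The finite convex program, in the variables $\bt_i^\pm=(\bw_i^\pm,b_i^\pm)$, is
\begin{align}\label{finite}
V(\by)=\inf\ &\sum_{i=1}^m\big(\|\bw_i^+\|_2+\|\bw_i^-\|_2\big)\\
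\text{s.t.}\ \ &\by=\sum_{i=1}^m\bh(\bs_i)\odot\bA(\bt_i^+-\bt_i^-),\nonumber\\
&\bt_i^+,\bt_i^-\in\mathcal{K}_i,\quad i=1,\dots,m.\nonumber
\end{align}
This is the program of \cite[Theorem 1]{kh}, with two slips in the arXiv text corrected. There the inequality for $\bt_i^-$ is printed as $\leq$, and $\mathcal{J}$ is defined by signs of activations, although it is later described by hyperplane partitions, as it is here. Section~\ref{examples} shows that the statement is false if either slip is retained.

We use one fact about integration, the triangle inequality. If $p$ is a seminorm on a subspace $L\subseteq\R^N$ and $\mathbf{g}$ is an $L$-valued, $|\mu|$-integrable function, then $\int\mathbf{g}\,d\mu\in L$ and
\begin{equation}\label{triangle}
p\Big(\int\mathbf{g}\,d\mu\Big)\leq\int p(\mathbf{g})\,d|\mu|.
\end{equation}
For $L$-valued simple functions this is the ordinary triangle inequality. It passes to their $L^1(|\mu|)$ limits because, in finite dimensions, subspaces are closed and seminorms are Lipschitz.

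The next lemma supplies the seminorm.

\begin{lem}\label{semi}
The set $L=\{\by:V(\by)<\infty\}$ is a subspace, $V$ is a seminorm on $L$, and $V(\ba(\bt))\leq\|\bw\|_2$ for all $\bt=(\bw,b)$.
\end{lem}
\begin{IEEEproof}
The zero point gives $V(\mathbf{0})=0$. Adding feasible points gives $V(\by+\by')\leq V(\by)+V(\by')$, scaling them gives $V(c\by)=cV(\by)$ for $c>0$, and exchanging each $\bt_i^+$ with $\bt_i^-$ gives $V(-\by)=V(\by)$. For the last claim, choose $i$ with $\bt\in\mathcal{K}_i$, put $\bt_i^+=\bt$, and set all other variables to zero. By \eqref{linear}, this point is feasible for the labels $\ba(\bt)$.
\end{IEEEproof}

We can now prove the theorem of Kumar and Haupt.

\begin{theorem}\label{main}
For $\mathcal{W}$ as in \eqref{W}, problems \eqref{measure} and \eqref{finite} are equivalent: $P(\by)=V(\by)$ for every $\by\in\R^N$. Moreover, for every $\varepsilon>0$, a feasible point of \eqref{finite} with cost $C$ yields the interpolating measure
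\begin{equation}\label{network}
\mu_\varepsilon=\sum_{i=1}^m\Big(t_i^+\delta_{\bt_i^+/t_i^+}-t_i^-\delta_{\bt_i^-/t_i^-}\Big),
\end{equation}
where $t_i^\pm=\|\bw_i^\pm\|_2+\varepsilon$, and $\|\mu_\varepsilon\|_{TV}\leq C+2m\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Let $\mu$ be feasible for \eqref{measure}. By Lemma~\ref{semi}, $V(\ba)\leq1$ on $\mathcal{W}$, so \eqref{triangle} gives
\begin{equation}\label{key}
V(\by)=V\Big(\int_{\mathcal{W}}\ba\,d\mu\Big)\leq\int_{\mathcal{W}}V(\ba)\,d|\mu|\leq\|\mu\|_{TV}.
\end{equation}
Hence $V(\by)\leq P(\by)$.

Conversely, the atoms of \eqref{network} lie in $\mathcal{W}$, and $t\,\ba(\bt/t)=\ba(\bt)$ for $t>0$. Thus, by \eqref{linear},
$$\int_{\mathcal{W}}\ba\,d\mu_\varepsilon=\sum_{i=1}^m\big(\ba(\bt_i^+)-\ba(\bt_i^-)\big)=\by,$$
while $\|\mu_\varepsilon\|_{TV}\leq\sum_i(t_i^++t_i^-)=C+2m\varepsilon$. Taking the infimum over $\varepsilon$ and over feasible points gives $P(\by)\leq V(\by)$.
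\end{IEEEproof}

Although the proof does not need it, \eqref{finite} has a minimizer whenever it is feasible. Indeed, the feasible weight tuples $(\bw_i^\pm)_i$ form a linear image of a polyhedron. Such an image is again a polyhedron \cite[Theorem 19.3]{rock}, hence closed, and the objective is a norm of the tuple. From a minimizer, \eqref{network} produces networks with at most $2m$ neurons whose norms tend to $P(\by)$. If no block has $\bw_i^\pm=\mathbf{0}$ and $b_i^\pm\neq0$, we may drop the zero blocks and take $\varepsilon=0$, which gives an optimal measure. In general \eqref{measure} has no minimizer (Section~\ref{examples}), so $\varepsilon$ cannot be removed.

For comparison, consider proving $V\leq P$ by centers of mass, as in \cite{db}. One splits $\mu$ into positive and negative parts, partitions $\mathcal{W}$ into cells, and integrates $\bt$ over each piece. One must then check that these integrals exist, lie in the correct cones, reproduce $\by$, and cost at most $\|\mu\|_{TV}$. With free biases the first check can fail: for $\alpha=0$, the measure $\sum_{k\geq1}2^{-k}\delta_{(\mathbf{0},-2^k)}$ is allowed in \eqref{measure}, but its bias is not integrable. To repair this, one discards the neurons that vanish on all the data and bounds the remaining biases by their activations. That route has the merit of exhibiting a feasible point built from $\mu$. For the equivalence, however, the line \eqref{key} replaces all of these steps, and it integrates only the activations, which are integrable by hypothesis.

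\subsection{Reformulation with Jointly Bounded Weights and Biases}
The argument used only that $\bt\mapsto\|\bw\|_2$ is a seminorm. It therefore proves the following result, whose case $\rho(\bt)=\|[\bw,b]\|_2$ is \cite[Theorem 2]{kh}, with the same two corrections.

\begin{theorem}\label{joint}
Let $\rho$ be a seminorm on $\R^{d+1}$ and let $\mathcal{W}=\{\bt:\rho(\bt)\leq1\}$. Then \eqref{measure} has the same value as \eqref{finite} with the objective $\sum_i(\rho(\bt_i^+)+\rho(\bt_i^-))$. If $\rho$ is a norm and the value is finite, both problems have minimizers.
\end{theorem}
\begin{IEEEproof}
Replace $\|\bw\|_2$ by $\rho(\bt)$ in Lemma~\ref{semi}, Theorem~\ref{main} and their proofs. If $\rho$ is a norm, the finite program minimizes a norm over a nonempty closed set, so it has a minimizer. Dropping the zero blocks and taking $\varepsilon=0$ in \eqref{network} gives an optimal measure.
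\end{IEEEproof}

\section{An Application to Binary Classification}
For labels $\by\in\{-1,1\}^N$, the minimum norm classifier is defined by
\begin{equation}\label{class}
\inf\ \|\mu\|_{TV}\quad\text{s.t.}\quad\by\odot\int_{\mathcal{W}}\ba\,d\mu\geq\mathbf{1}.
\end{equation}
Since $P$ and $V$ agree on all of $\R^N$, this problem needs no new construction.

\begin{theorem}
For $\mathcal{W}$ as in Theorem~\ref{joint}, problem \eqref{class} has the same value as the finite convex program
\begin{align*}
\inf\ &\sum_{i=1}^m\big(\rho(\bt_i^+)+\rho(\bt_i^-)\big)\\
\text{s.t.}\ \ &\by\odot\sum_{i=1}^m\bh(\bs_i)\odot\bA(\bt_i^+-\bt_i^-)\geq\mathbf{1},\\
&\bt_i^+,\bt_i^-\in\mathcal{K}_i,\quad i=1,\dots,m.
\end{align*}
\end{theorem}
\begin{IEEEproof}
With $P$ and $V$ defined using $\rho$, the two values are the infima of $P(\bz)$ and $V(\bz)$ over $\{\bz:\by\odot\bz\geq\mathbf{1}\}$. These agree by Theorem~\ref{joint}.
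\end{IEEEproof}

The case $\rho(\bt)=\|\bw\|_2$ is the corrected form of \cite[Theorem 3]{kh}. The patterns there are multiplied by the labels, and with that indexing the slope vector should be read as $\bh(\by\odot\bs)$.

\section{Examples}\label{examples}
We first show that both corrections in \eqref{finite} are necessary. Take $d=1$, $\mathbf{X}=[-1,0,1]$ and $\by=[\alpha,0,-1]^T$, so that $\mu=-\delta_{(1,0)}$ is feasible for \eqref{measure}. Define the linear functional
$$D(\bz)=\frac{z_1-2z_2+z_3}{1-\alpha}.$$
Then $D(\by)=-1$. Since $\sigma(t)=\alpha t+(1-\alpha)\max(t,0)$ and $\max(t,0)$ is convex, $D(\ba(\bt))\geq0$ for every $\bt$.

Suppose the constraint on $\bt_i^-$ were $\bs_i\odot\bA\bt_i^-\leq0$. Then $-\bt_i^-\in\mathcal{K}_i$, and the equality constraint would read $\by=\sum_i(\ba(\bt_i^+)+\ba(-\bt_i^-))$. Applying $D$ shows that this is infeasible, for every $\alpha\neq1$.

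Suppose instead that $\mathcal{J}$ were formed from $\mathrm{sign}(\ba(\bt))$. Nothing changes for $\alpha>0$. For $\alpha\leq0$, all activations are nonnegative and the only pattern is $\mathbf{1}$. The program could then fit only vectors of the form $\bA\bt$, on which $D$ vanishes, so it would again be infeasible for this $\by$.

Finally, \eqref{measure} must be read as an infimum when the biases are free. For any inputs, take $\by=\mathbf{1}=\ba(\mathbf{0},1)$. Lemma~\ref{semi} and Theorem~\ref{main} give $P(\by)=0$, but the zero measure does not interpolate these labels.

\section{Conclusions and Future Directions}
The finite reformulation follows from two properties of the program \eqref{finite}: its value is a seminorm, and it can represent any one admissible neuron at cost at most one. The triangle inequality extends the bound from one neuron to every measure. The same test may be useful for other architectures. Once the value of a proposed convex program is known to be a seminorm, showing that it bounds the infinite width cost from below requires checking only a single hidden unit.

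\begin{thebibliography}{99}
\bibitem{kh} A.~Kumar and J.~Haupt, ``Convexifying sparse interpolation with infinitely wide neural networks: An atomic norm approach,'' arXiv:2007.08009, 2020.

\bibitem{bengio} Y.~Bengio, N.~Le~Roux, P.~Vincent, O.~Delalleau, and P.~Marcotte, ``Convex neural networks,'' in \emph{Advances in Neural Information Processing Systems 18}, 2006.

\bibitem{bach} F.~Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{savarese} P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro, ``How do infinite width bounded norm networks look in function space?'' in \emph{Proc. COLT}, 2019, arXiv:1902.05040.

\bibitem{ongie} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro, ``A function space view of bounded norm infinite width ReLU nets: The multivariate case,'' in \emph{Proc. ICLR}, 2020, arXiv:1910.01635.

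\bibitem{pe} M.~Pilanci and T.~Ergen, ``Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks,'' in \emph{Proc. ICML}, 2020, arXiv:2002.10553.

\bibitem{dbc} L.~Del~Grande, C.~Brune, and M.~Carioni, ``A dual certificate approach to sparsity in infinite-width shallow neural networks,'' arXiv:2603.17785, 2026.

\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\bibitem{wlp} Y.~Wang, J.~Lacotte, and M.~Pilanci, ``The hidden convex optimization landscape of regularized two-layer ReLU networks: An exact characterization of optimal solutions,'' in \emph{Proc. ICLR}, 2022, arXiv:2006.05900.

\bibitem{msp} A.~Mishkin, A.~Sahiner, and M.~Pilanci, ``Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions,'' in \emph{Proc. ICML}, 2022, arXiv:2202.01331.

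\bibitem{db} J.~de~Dios and J.~Bruna, ``On sparsity in overparametrised shallow ReLU networks,'' arXiv:2006.10225, 2020.

\bibitem{kk} P.~C. Kainen and V.~K\r{u}rkov\'a, ``An integral upper bound for neural network approximation,'' \emph{Neural Comput.}, vol.~21, 2009.

\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
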